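# Optimal Recommendations for Social Learning: A Short Proof by Counting Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform learns about a new product only when consumers try it, and consumers try it only when doing so serves their own interest. Lyu (2026) characterizes the welfare-maximizing recommendation policies when the horizon is finite, quality is binary, the platform's initial information is sometimes favorable, and trials yield conditionally i.i.d. signals that are informative but not conclusive. I give a short, self-contained proof of the full characterization. It also yields the U-shaped pattern of recommendation standards, with strict monotonicity in each phase when belief distributions are atomless and have full support. The proof compares policies by their cumulative trials. One induction replaces the existence theorem, the strong duality theorem and the reordering of multipliers in the original argument.

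## 1 Introduction

A reader who tries an unknown book helps everyone who comes after her, provided that a platform records her experience. She has no reason to count this benefit. A platform that wants more trials must therefore pool doubtful recommendations with good ones, in proportions that each consumer will accept.

Lyu (2026) solves this problem for binary quality and general non-conclusive signals. The optimal design recommends the product when the platform's belief exceeds a threshold, and it has two phases. In the first, the threshold is as low as the current consumer will tolerate. In the second, the platform acts like a dictator who can ignore incentives. The threshold falls during the first phase and rises during the second.

The difficulty is that a trial changes every later incentive constraint. Lyu handles this by establishing strong duality for a linear program over measures, and then showing that some dual solution is non-increasing over time. The policy is recovered from the resulting dynamic program.

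I prove the same result by comparing the candidate policy directly with any incentive-compatible rival. Give each trial a score that depends on the belief at which it is made, and add up the scores to date. I show that, throughout the first phase, the candidate is the unique maximizer of every expected total whose score is non-decreasing and is positive at the current threshold. The reason is that such a comparison at date $t$ reduces to another one of the same kind at date $t-1$. Up to a constant, the welfare from switching to the dictator's policy is one of these totals. Existence, the threshold structure and the description of all optimal policies then follow together.

*Related literature* – The model, the candidate policy and the two propositions below are due to Lyu (2026), whose proof is the only earlier one I know.[^1] My contribution is the proof of optimality. Section 5 identifies the steps I retain from that paper and those I remove.

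The principle of exploring as fast as incentives permit goes back to Kremer et al. (2014), where one trial reveals quality, and to Che & Hörner (2018), where news is conclusive. Cohen & Mansour (2019) compare cumulative exploration rates for several actions with deterministic rewards. Lemma 5 can be read as a version of that principle for noisy signals. Lyu & Liao (2026) study a different problem, in which agents can wait.

The tools are familiar. Cumulative trial counts are occupation measures (Altman, 1999), Lemma 2 uses the discrete Dynkin formula, and adding a multiple of the constraint to the objective is the device of Neyman & Pearson (1933). No result from these works is needed in the proofs.

Section 2 sets out the model. Sections 3 and 4 state the characterization and the time pattern. Section 5 compares the two proofs, and Section 6 concludes. The Appendix contains the proofs.

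[^1]: Numbered references to Lyu's results, and my description of their proofs, follow the manuscript version. I reprove its Propositions 1–4, of which Proposition 3 is the main characterization. I do not treat its comparative statics or its extension to non-binary quality.

## 2 The Model

### 2.1 Beliefs and Policies

A product is available in periods $t=1,\dots,T$. Its quality is $\theta_H>0$ or $\theta_L<0$. If $p$ is the probability of high quality, consumption yields expected utility
$$u(p)=p\theta_H+(1-p)\theta_L,$$
and the outside option yields zero. Let $\bar p\in(0,1)$ be the zero of $u$.

The platform's private belief at the start of period $t$ is $p_t$. Its initial information gives $p_1$ a distribution $\mu_1$. One consumer arrives in each period. If she consumes ($a_t=1$), the platform observes a signal. Otherwise ($a_t=0$), it observes nothing. Given quality, the signals are i.i.d. and independent of the initial information.

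**Assumption 1.** (i) $\mu_1((\bar p,1])>0$. (ii) The distributions of a signal under high and low quality are distinct and mutually absolutely continuous.

These conditions are implied by Lyu's Assumption 1. Belief distributions may have atoms and gaps.

Let $R\in(0,\infty)$ be a signal's likelihood ratio of high to low quality, and let $\mathbb E_L$ denote expectation under low quality. A trial moves the belief $p$ to $b(p,R)=pR/(1-p+pR)$. For bounded measurable $f$, the expected value of $f$ after a trial is thus
$$Gf(p)=\mathbb E_L\big[(1-p+pR)\,f(b(p,R))\big].\tag{1}$$

A *policy* $\phi$ consists of measurable maps $\phi_t:[0,1]\to[0,1]$, where $\phi_t(p)$ is the probability of recommending at belief $p$.[^2] When recommendations are followed,
$$\mathbb E_\phi[f(p_{t+1})\mid p_t,a_t]=f(p_t)+a_t\,(Gf-f)(p_t).\tag{2}$$

**Definition 1.** A rule $\phi_t$ has *threshold* $\eta$ if it equals $1$ above $\eta$ and $0$ below $\eta$. It may randomize at $\eta$. A *threshold policy* uses such a rule in every period.

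[^2]: As usual, history dependence adds nothing. Setting $\phi_t(p)=\mathbb P(a_t=1\mid p_t=p)$ reproduces the distribution of each $(p_t,a_t)$, by induction on $t$.

### 2.2 The Design Problem

The platform commits to a policy, and each consumer sees only the date and her own recommendation. The designer's problem is
$$\max_\phi\ \sum_{t=1}^T\mathbb E_\phi[a_tu(p_t)]\quad\text{subject to}\quad \mathbb E_\phi[a_tu(p_t)]\ge0\ \text{ for all }t.\tag{3}$$
A policy satisfying these constraints is *incentive-compatible* (IC). A consumer must also be willing to abstain when told to. This holds at every solution of (3), since Proposition 1 shows that abstention occurs only when $p_t\le\bar p$.

**Lemma 1.** *Under Assumption 1:*

*(a) $Gu=u$ and $Gf(0)=f(0)$. If $f$ is continuous, so is $Gf$.*

*(b) If $f$ is non-decreasing, so is $Gf$.*

*(c) From any $p\in(0,1)$, a trial raises the belief with positive probability and lowers it with positive probability.*

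Assumption 1 is maintained from here on.

## 3 Characterizing the Optimal Design

### 3.1 Cumulative Trials

Write $h^+=\max\{h,0\}$. For a policy $\phi$ and a bounded measurable score $h:[0,1]\to\mathbb R$, define
$$S_t(h)=\sum_{s=1}^t\mathbb E_\phi[a_sh(p_s)],\qquad S_0(h)=0.$$
Total welfare is $S_T(u)$, and every IC policy has $S_t(u)\ge0$ for all $t$. Also define
$$\Psi h=h+Gh^+-h^+=\min\{h,0\}+Gh^+.$$
Say that $\phi$ *follows the sign of $h$ at $t$* if, almost surely, $a_t=1$ when $h(p_t)>0$ and $a_t=0$ when $h(p_t)<0$.

**Lemma 2.** *(a) For every policy, every score $h$ and every $t\ge1$,*
$$S_t(h)\le\mathbb E[h^+(p_1)]+S_{t-1}(\Psi h),\tag{4}$$
*with equality if and only if the policy follows the sign of $h$ at $t$.*

*(b) If $h$ is non-decreasing, so is $\Psi h$. If in addition $h$ has a unique zero $k$, and $k\in(0,1)$, then $\Psi h(k)>0$.*

Inequality (4) removes the last period and credits each earlier trial with its effect on that period's best attainable score. The term $\mathbb E[h^+(p_1)]$ does not depend on the policy.

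### 3.2 The Dictator's Problem

The *dictator's continuation problem from $r$* is to maximize $\sum_{t\ge r}\mathbb E_\phi[a_tu(p_t)]$ without IC constraints, given the distribution of $p_r$. It is solved by iterating (4). Put
$$h_T=u,\qquad h_{t-1}=\Psi h_t,\qquad K_r=\sum_{t=r}^T\mathbb E[h_t^+(p_1)].$$

**Lemma 3.** *(a) Each $h_t$ is non-decreasing and has a unique zero $d_t$. These satisfy $0<d_1<\dots<d_T=\bar p$.*

*(b) For every policy and every $r\in\{1,\dots,T\}$,*
$$S_T(u)\le K_r+S_{r-1}(h_{r-1}).\tag{5}$$
*The following are equivalent: equality holds in (5); the policy follows the sign of $h_t$ at every $t\ge r$; $\phi_{\ge r}$ solves the dictator's continuation problem from $r$.*

Thus the dictator uses the thresholds $d_t$ and may break ties freely. Let $\phi^d_t(p)=\mathbf 1\{p>d_t\}$ be the solution that breaks all ties against recommending.

### 3.3 The Candidate Policy

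The following construction is Lyu's.

**Definition 2.** Define a policy $\phi^o$ forward from $t=1$. Let $\mu_t^o$ be the distribution of $p_t$ under the rules already chosen, and let
$$F_t(x)=\int_{(x,1]}u\,d\mu^o_t.$$

- If $F_t(d_t)\ge0$, set $\hat t=t$ and $\phi^o_{\ge t}=\phi^d_{\ge t}$, and stop.
- Otherwise, let $\phi_t^o$ be a threshold rule that equals $1$ above $\bar p$ and satisfies $\int\phi^o_tu\,d\mu_t^o=0$. Proceed to $t+1$.

The construction stops by period $T$ because $F_T(\bar p)\ge0$. I use $\mu_t^o$ and $F_t$ for the later periods as well, and write $S^o_t$ for $S_t$ under $\phi^o$.

**Lemma 4.** *(a) For $t<\hat t$, the rule $\phi_t^o$ exists and is unique up to $\mu_t^o$-null sets. Its threshold can be taken to be*
$$\eta_t=\min\{x\in[0,\bar p]:F_t(x)\ge0\},\tag{6}$$
*and $d_t<\eta_t<\bar p$.*

*(b) The policy $\phi^o$ is IC, and $\eta_1\ge\dots\ge\eta_{\hat t-1}$.*

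I use this version of $\phi^o$, and put $\eta_t=d_t$ for $t\ge\hat t$. Intuitively, a trial lets the platform discard products that turn out badly, so yesterday's threshold remains acceptable today.

### 3.4 Optimality

Say that $\phi$ *agrees with $\phi^o$ through $t$* if $\phi_s=\phi_s^o$ holds $\mu_s^o$-almost everywhere for each $s\le t$. The two policies then give the same distribution to $(p_1,a_1,\dots,p_t,a_t,p_{t+1})$. The next lemma is the main step.

**Lemma 5.** *Let $1\le t<\hat t$, and let $h:[0,1]\to\mathbb R$ be non-decreasing with $h(\eta_t)>0$. If a policy satisfies $S_s(u)\ge0$ for all $s\le t$, then*
$$S_t(h)\le S_t^o(h),$$
*with equality if and only if it agrees with $\phi^o$ through $t$.*

Adding a positive multiple of $u$ to the score cannot hurt the rival. It leaves the candidate's total unchanged, because the candidate has spent all its surplus on exploration. We may therefore adjust the score to change sign exactly at $\eta_t$. The candidate's last decision is then the best possible, and (4) removes that period.

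Applying the lemma to the right side of (5) gives the main result.

**Proposition 1** (Lyu's Propositions 1–3). *Under Assumption 1, a policy $\phi$ solves (3) if and only if:*

*(i) it agrees with $\phi^o$ through $\hat t-1$; and*

*(ii) given $p_{\hat t}\sim\mu^o_{\hat t}$, its continuation $\phi_{\ge\hat t}$ is IC and solves the dictator's continuation problem from $\hat t$.*

*In particular, $\phi^o$ is optimal. Every optimal policy coincides almost surely with a threshold policy with thresholds $\eta_t\le\bar p$, and so recommends almost surely when $p_t>\bar p$.*

## 4 The Time Pattern of Recommendation Standards

Lemmas 3 and 4 show that $\eta_t$ weakly falls in the first phase and strictly rises in the second. Lyu's regularity condition makes the thresholds unique and the fall strict.

**Assumption 2.** Under every policy, each $p_t$ has an atomless distribution with full support on $(0,1)$.

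**Proposition 2** (Lyu's Proposition 4). *Under Assumptions 1 and 2, every optimal threshold policy has the thresholds $(\eta_t)_{t=1}^T$. They are at most $\bar p$ and satisfy*
$$\eta_1>\dots>\eta_{\hat t-1},\qquad \eta_{\hat t}<\dots<\eta_T=\bar p.$$

The first phase is empty when $\hat t=1$.

## 5 Comparison to the Original Proof

The preparatory steps overlap with Lyu's. Lemma 1 and the construction of $\phi^o$ have counterparts in that paper. The operator $\Psi$ is the recursion in its equation (B.14) with equal multipliers, and $h_t$ is its dictator's net gain from a trial, $H_0(\cdot,t)$. Identity (A.1) below merges the calculations behind its Lemma B.7 and Proposition 4.

The order of the argument is reversed. Lyu shows that the early thresholds fall after establishing optimality. Here their fall is established first, from the construction alone, and it is what sustains the induction in Lemma 5. This removes four parts of the original proof.

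| Step in Lyu (2026) | What replaces it |
|---|---|
| Existence, through an external compactness theorem for Markov decision processes (Appendix B.2) | The candidate attains an explicit upper bound. |
| A linear program over measures, Slater's condition and strong duality (Appendix B.3) | $S_t(h)\le S_t(h+cu)$ for $c>0$. |
| The interchange argument that orders the multipliers (Appendix B.4.2) | The IC constraints are summed over time. |
| Value functions and single crossing for general multipliers (Appendices B.4.1 and B.4.3) | Lemma 2, with the zero-multiplier case in Lemma 3. |

The separate argument that identifies all optimal policies also becomes the equality case of the same comparison.

## 6 Conclusion and Remarks on the Method

The optimal design can be verified by one induction on cumulative trials. The argument also gives two further facts under Assumption 1.

First, it uses only the inequalities $S_t(u)\ge0$. Hence $\phi^o$ would remain optimal if surplus left to early consumers could be credited against the losses of later ones. This explains Lyu's ordering of the multipliers. The constant $c_t$ chosen at date $t$ in the proof of Lemma 5 acts as an explicit multiplier on the cumulative constraint. The implied multiplier on the period-$s$ constraint is $\sum_{s\le t<\hat t}c_t$, which is automatically non-increasing in $s$.

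Second, take $h=\mathbf 1_{[k,1]}+\varepsilon$ in Lemma 5 and let $\varepsilon\downarrow0$. For every $t<\hat t$ and every $k$, the policy $\phi^o$ then maximizes, among IC policies, the expected number of trials made by date $t$ at beliefs of at least $k$. In this sense its first phase explores as fast as incentives permit.

## Appendix: Proofs

### A.1 Proof for Lemma 1

*Proof.* Note that $\mathbb E_LR=1$.

(a) By (1), $G$ fixes constants and the identity function, so $Gu=u$. Since $b(0,R)=0$, we have $Gf(0)=f(0)$. Continuity follows by dominated convergence, with bound $(1+R)\sup|f|$.

(b) Let $p<q$. Since $b(q,R)\ge b(p,R)$,
$$Gf(q)-Gf(p)\ \ge\ (q-p)\,\mathbb E_L\big[(R-1)f(b(p,R))\big]=(q-p)\,\mathbb E_L\big[(R-1)\big(f(b(p,R))-f(p)\big)\big].$$
The two factors in the last expectation never have opposite signs.

(c) The ratio $R$ has mean one and is not almost surely one. So $R>1$ and $R<1$ each have positive probability, under either quality. Q.E.D.

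### A.2 Proof for Lemma 2

*Proof.* (a) We have $a_th(p_t)\le h^+(p_t)$, with almost sure equality exactly when the policy follows the sign of $h$ at $t$. Taking expectations and telescoping (2),
$$\mathbb E_\phi[a_th(p_t)]\le\mathbb E_\phi[h^+(p_t)]=\mathbb E[h^+(p_1)]+S_{t-1}(Gh^+-h^+).$$
Add $S_{t-1}(h)$ to both sides.

(b) Both $\min\{h,0\}$ and $Gh^+$ are non-decreasing, the latter by Lemma 1(b). If $k$ is the unique zero of $h$, then $h>0$ on $(k,1]$. So $\Psi h(k)=Gh^+(k)>0$ by Lemma 1(c). Q.E.D.

### A.3 Proof for Lemma 3

*Proof.* (a) Suppose that $h_t$ is continuous and non-decreasing, has a unique zero $d_t\in(0,1)$, and is strictly increasing on $[0,d_t]$. This holds for $t=T$. Then $h_{t-1}=\min\{h_t,0\}+Gh_t^+$ is continuous and non-decreasing, and is strictly increasing on $[0,d_t]$. By Lemmas 1(a) and 2(b),
$$h_{t-1}(0)=h_t(0)<0<h_{t-1}(d_t).$$
It therefore has a unique zero $d_{t-1}$, which lies in $(0,d_t)$. This completes the induction.

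(b) Apply (4) to $h_t$ for $t=T,T-1,\dots,r$. This gives (5), with equality exactly when the policy follows the sign of $h_t$ at each of these dates. The right side of (5) depends only on $\phi_{<r}$, and it is attained by continuing with $\phi^d_{\ge r}$. So equality holds exactly when $\phi_{\ge r}$ is an optimal unconstrained continuation. Q.E.D.

### A.4 Proof for Lemma 4

*Proof.* (a) The function $F_t$ is right-continuous, and is non-decreasing on $[0,\bar p]$. Since $t<\hat t$, we have $F_t(d_t)<0$. Since $Gu=u$, Jensen's inequality and Assumption 1(i) give
$$F_t(\bar p-)=\int u^+\,d\mu^o_t\ \ge\ \int u^+\,d\mu_1>0.$$
Hence the minimum in (6) exists and lies in $(d_t,\bar p)$, and
$$F_t(\eta_t-)\le0\le F_t(\eta_t).$$
These two numbers are the surpluses from threshold $\eta_t$ when the platform always, or never, recommends at the threshold itself. Some randomization there gives zero surplus.

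Any rule meeting the requirements of Definition 2 has its threshold below $\bar p$, since otherwise its surplus would be $\int u^+d\mu_t^o>0$. Two such rules are pointwise ordered, differ only where $u<0$, and give the same surplus. They therefore agree $\mu_t^o$-almost everywhere.

(b) Fix $t<T$ and $x\in[\eta_t,\bar p]$. Under $\phi^o$, $a_t=0$ implies $p_{t+1}=p_t\le x$. Using $Gu=u$ and the fact that $u\le0$ on $[0,x]$, we get
$$
\begin{aligned}
F_{t+1}(x)&=\mathbb E_{\phi^o}\big[a_tu(p_{t+1})\mathbf 1\{p_{t+1}>x\}\big]\\
&=\mathbb E_{\phi^o}[a_tu(p_t)]+\mathbb E_{\phi^o}\big[a_t\,|u(p_{t+1})|\,\mathbf 1\{p_{t+1}\le x\}\big].
\end{aligned}\tag{A.1}
$$
If $t+1<\hat t$, take $x=\eta_t$. Then $F_{t+1}(\eta_t)\ge0$, so $\eta_{t+1}\le\eta_t$ by (6).

If $t\ge\hat t$, take $x=d_{t+1}$. Then $F_{t+1}(d_{t+1})\ge F_t(d_t)$. Surplus is thus zero before $\hat t$, non-negative at $\hat t$, and non-decreasing afterwards. So $\phi^o$ is IC. Q.E.D.

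### A.5 Proof for Lemma 5

*Proof.* I use induction on $t$, for all admissible $h$ at once. Since $u(\eta_t)<0<h(\eta_t)$, there is $c>0$ such that $g=h+cu$ vanishes at $\eta_t$. The function $g$ is strictly increasing, so $\phi^o$ follows its sign at $t$. Then
$$
\begin{aligned}
S_t(h)&\le S_t(g)&&\text{since }S_t(u)\ge0,\\
&\le\mathbb E[g^+(p_1)]+S_{t-1}(\Psi g)&&\text{by Lemma 2(a)},\\
&\le\mathbb E[g^+(p_1)]+S^o_{t-1}(\Psi g)&&\text{by induction},\\
&=S^o_t(g)&&\text{by Lemma 2(a)},\\
&=S^o_t(h)&&\text{since }S_t^o(u)=0.
\end{aligned}
$$
For $t=1$, the third line is trivial. For $t>1$, the induction hypothesis applies because, by Lemmas 2(b) and 4(b), $\Psi g$ is non-decreasing and
$$\Psi g(\eta_{t-1})\ge\Psi g(\eta_t)>0.$$

Now suppose that $S_t(h)=S_t^o(h)$, so that all three inequalities are equalities.

- The third shows that $\phi$ agrees with $\phi^o$ through $t-1$. Hence $p_t\sim\mu_t^o$ and $S_{t-1}(u)=0$.
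- The second shows that $\phi_t=\phi_t^o$ holds $\mu_t^o$-almost everywhere away from $\eta_t$.
- The first shows that $S_t(u)=0$. So both rules give zero surplus in period $t$.

Subtracting these two surpluses yields
$$\big(\phi_t(\eta_t)-\phi_t^o(\eta_t)\big)\,u(\eta_t)\,\mu_t^o(\{\eta_t\})=0.$$
As $u(\eta_t)\ne0$, the rules also agree at $\eta_t$ if it is an atom. Thus $\phi$ agrees with $\phi^o$ through $t$. The converse is immediate. Q.E.D.

### A.6 Proof for Proposition 1

*Proof.* Write $r=\hat t$. For every IC policy,
$$S_T(u)\ \le\ K_r+S_{r-1}(h_{r-1})\ \le\ K_r+S^o_{r-1}(h_{r-1})\ =\ S^o_T(u).$$
The first inequality and the equality come from Lemma 3(b). The second inequality is trivial if $r=1$. Otherwise it is Lemma 5, which applies because $\eta_{r-1}>d_{r-1}$ gives $h_{r-1}(\eta_{r-1})>0$.

Since $\phi^o$ is IC, it is optimal, and an IC policy is optimal exactly when both inequalities are equalities. By Lemma 5, the second is an equality exactly when (i) holds. By Lemma 3(b), the first is an equality exactly when $\phi_{\ge r}$ solves the dictator's continuation problem. Moreover, any policy satisfying (i) and (ii) is IC, because (i) gives zero surplus before $r$. This proves the equivalence.

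Finally, an optimal policy almost surely uses threshold $\eta_t$ before $r$ by (i), and threshold $d_t=\eta_t$ from $r$ on by Lemma 3. Q.E.D.

### A.7 Proof for Proposition 2

*Proof.* Rules with different thresholds disagree on an open interval, which has positive probability under Assumption 2. By Proposition 1, every optimal threshold policy therefore has the thresholds $\eta_t\le\bar p$. Their strict rise from $\hat t$ on is Lemma 3(a).

Now let $t+1<\hat t$. Choose $\rho\in(0,1)$ such that $R\le\rho$ has positive probability. Since $b(\eta_t,\rho)<\eta_t$, we also have $b(p,\rho)<\eta_t$ for all $p$ in an interval just above $\eta_t$. By full support, the event $\{a_t=1,\ p_{t+1}<\eta_t\}$ has positive probability under $\phi^o$. Identity (A.1) then gives $F_{t+1}(\eta_t)>0$. The function $F_{t+1}$ is continuous because $\mu^o_{t+1}$ is atomless, and $\eta_t>0$. So (6) gives $\eta_{t+1}<\eta_t$. Q.E.D.
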